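\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage{tikz}
\usepackage{hyperref}
\hypersetup{hidelinks}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{schemedefinition}{Definition (Scheme)}
\theoremstyle{plain}

\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Real}{\mathbb R}
\newcommand{\xor}{\oplus}
\newcommand{\View}{\mathsf{View}}
\newcommand{\sR}{\mathsf R}
\newcommand{\rate}{\overline\rho}

\title{Trees and Tours: Exact Randomness Rates for Sharing Independent and
Zero-Sum Secrets on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much randomness a dealer needs to distribute long secrets over the
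edges of a connected graph, when each vertex must recover its own secret and,
acting alone, learn nothing further.  Marszalik settled the case of four
secret bits on a complete graph and characterized when one random bit is
enough on any graph.  We determine the exact asymptotic cost on every
connected graph for independent secrets of arbitrary lengths, and for secrets
whose only constraint is that they XOR to zero.  In both cases the cost is the
value of a linear program solvable in polynomial time, and the lower bound
covers nonlinear schemes and nonuniform sources.  For independent secrets,
masking along spanning trees attains this cost.  For zero-sum secrets held by
all $n\ge3$ vertices, one random bit per shared vector suffices in the long
run exactly when the subtour relaxation of the traveling salesman problem is
feasible on the graph.  A single vector can be shared with one bit exactly
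when the graph is Hamiltonian.
\end{abstract}

\section{Introduction}

Each vertex of a graph is owed a secret, and a dealer delivers all the secrets
at once by writing one share on every edge.  The shares around a vertex must
determine its secret and say nothing more about the others.  We study the
dealer's randomness when the secrets are long, that is, when many allowed
secret vectors are shared together.  The \emph{rate} is the limiting number of
random bits per vector.

One random bit can serve a whole spanning tree (Fig.~\ref{fig:tree}).  Write
the bit on the edge at a leaf and move away from that leaf.  At each vertex,
label every outgoing edge by the incoming label XOR one of the vertex's secret
bits.  A vertex of degree $d$ receives $d-1$ bits, and these amounts add up
over trees with independent masks.  On $K_4$, two Hamiltonian paths give every
vertex one bit; this is the four-state scheme of
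Marszalik~\cite{Marszalik2026}.  A general scheme may instead mix its masks,
use nonlinear share maps, and draw from a biased source.  We want to know
whether any of this lowers the rate.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[font=\footnotesize,
  vertex/.style={draw,circle,fill=white,inner sep=2pt}]
\node[vertex] (1) at (0,0) {$1$};
\node[vertex] (2) at (1.8,0) {$2$};
\node[vertex] (3) at (4,.6) {$3$};
\node[vertex] (4) at (4,-.6) {$4$};
\node[vertex] (5) at (6.6,.6) {$5$};
\draw[thick] (1) -- node[above] {$\sR$} (2);
\draw[thick] (2) -- node[above,sloped] {$\sR\xor a$} (3);
\draw[thick] (2) -- node[below,sloped] {$\sR\xor b$} (4);
\draw[thick] (3) -- node[above] {$\sR\xor a\xor c$} (5);
\end{tikzpicture}
\caption{A tree masked by one uniform bit $\sR$.  Vertex $2$ receives the
bits $a,b$, vertex $3$ receives $c$, and the leaves receive nothing.}
\label{fig:tree}
\end{figure}

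Blundo and Masucci~\cite{BlundoMasucci1999} gave entropy bounds on the
randomness of multi-secret sharing.  Data et al.~\cite{Data2016} introduced the
present model and proved entropy bounds for three parties, and Anilkumar
et al.~\cite{Anilkumar2023} found the cost of every binary domain on $K_3$.
Marszalik~\cite{Marszalik2026} did the same for $K_4$, characterized one-bit
schemes on all graphs by signed subgraphs, and proposed the study of larger
graphs.  For independent secrets the model is a case of distributed multi-user
secret sharing, where Wu et al.~\cite{Wu2023} optimized share sizes rather
than randomness.  Bl\"aser et al.~\cite{Blaser2006} found the randomness needed
to compute one parity privately on the worst network of a given size and
connectivity.  Spanning trees are also known to be optimal for a different
task, agreeing on a global key from pairwise keys~\cite{Nitinawarat2010}.

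We determine the rate on each connected graph for independent secrets and for
zero-sum secrets (Theorem~\ref{thm:rate}).  The main step is a lower bound
valid for arbitrary correlations.  It turns any scheme into a weighting of the
edges that is large around every vertex and small inside every set of vertices
with independent secrets.  When all secrets are independent, such a weighting
is a fractional combination of forests, so the rate of the tree construction
cannot be improved on any connected graph.  For zero-sum secrets we match the
bound by a linear code.  On the Petersen graph this code shares twelve
even-parity vectors with twelve random bits, although one vector cannot be
shared with one bit.  The signed-subgraph criterion of~\cite{Marszalik2026}
therefore does not extend to long secrets.  Its $K_4$ specialization does
extend, at least for affine domains.

The main text proves the lower bound, gives the two constructions, and derives
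the rate formula and its consequences.  Appendices contain an algebraic lemma,
an example in which tight bounds need exponentially large coefficients, and
one remaining case on $K_4$.  No proof relies on computer search.

\section{Model and Free Sets}\label{sec:model}

We use the model of~\cite{Data2016,Marszalik2026} with arbitrary finite secret
alphabets.  Throughout, $G=(V,E)$ is a connected simple graph on $n\ge2$
vertices.  Write $\delta(v)$ for the edges at $v$, $E[S]$ for the edges with
both ends in $S$, and $z(F)=\sum_{e\in F}z_e$.  Entropies are in bits.

\begin{schemedefinition}
Let $D\subseteq\prod_{v\in V}\mathcal X_v$ be a nonempty finite domain.  A
scheme has a finite set $R$ of source states, a draw $\sR\in R$ with a fixed
distribution independent of the input, and share maps $W_e(x,r)$ on
$D\times R$.  Put $\View_v(x,r)=(W_e(x,r):e\in\delta(v))$.  For every $v$ and
all $x,y\in D$ we require:
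\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{correctness}: if $x_v\ne y_v$, then $\View_v(x,\sR)$ and
$\View_v(y,\sR)$ have disjoint supports;
\item \emph{privacy}: if $x_v=y_v$, then they have the same distribution.
\end{enumerate}
\end{schemedefinition}

Let $\rho_G(D)$ be the least value of $\log_2|R|$ over all schemes, or $\infty$
if there is none.  The domain $D^N$ consists of all lists of $N$ vectors from
$D$; the secret of $v$ is the list of its $N$ coordinates.  The rate is
\begin{equation}
 \rate_G(D):=\lim_{N\to\infty}\frac{\rho_G(D^N)}{N}.
\end{equation}
Running schemes side by side shows that $\rho_G(D^N)$ is subadditive in $N$,
and fixing all vectors but one shows that it is at least $\rho_G(D)$.  Hence
the limit exists in $[0,\infty]$.

We treat two families.  For lengths $\ell\in\Z_{\ge0}^V$, the
\emph{product domain} is
\[
 P_\ell:=\prod_{v\in V}\F_2^{\ell_v}.
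\]
For a set $Q\subseteq V$ of at least two \emph{terminals}, the
\emph{zero-sum domain} is
\[
 Z_Q:=\Bigl\{x\in\F_2^V:\ \bigoplus_{q\in Q}x_q=0,\ \
 x_v=0\text{ for }v\notin Q\Bigr\}.
\]
In this case set $\ell_v=1$ on $Q$ and $\ell_v=0$ elsewhere.  A vertex with
$\ell_v=0$ has no secret, but privacy against it is still required.

Call a nonempty set $S\subseteq V$ \emph{free} if its secrets are mutually
independent under the uniform distribution on the domain.  For $P_\ell$ every
nonempty set is free.  For $Z_Q$, a nonempty set is free exactly when it omits
a terminal.  For either domain $D$, let $\lambda_G(D)$ be the least real
$k\ge0$ for which some $z\in\Real_{\ge0}^E$ satisfies
\begin{align}
 z(\delta(v))&\ge k+\ell_v &&\text{for every }v\in V,\label{eq:lp-degree}\\
 z(E[S])&\le k(|S|-1) &&\text{for every free }S.\label{eq:lp-sparse}
\end{align}
Set $\lambda_G(D)=\infty$ if there is no such $k$.  This is a linear program
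in $(k,z)$ with integer data, so it has a rational optimal solution whenever
it is feasible.

\section{The Edge-Weight Theorem}\label{sec:lower}

The weight $z_e$ should measure how much information edge $e$ carries.  Its
entropy $H(W_e)$ is too large for this purpose, because a scheme may repeat
one share on many edges.  We reveal the edges in a fixed order and charge each
edge for what is new at whichever endpoint learns more from it.  Write
$W_F=(W_e:e\in F)$.

\begin{lemma}[Edge charges]\label{lem:charges}
For any jointly distributed finite random variables $(W_e)_{e\in E}$, there is
$y\in\Real_{\ge0}^E$ such that
\begin{align}
 y(\delta(v))&\ge H(W_{\delta(v)}) &&(v\in V),\label{eq:y-degree}\\
 y(F)&\le\sum_{v\in V}H(W_{F\cap\delta(v)})-H(W_F) &&(F\subseteq E).
 \label{eq:y-sparse}
\end{align}
\end{lemma}
\begin{proof}
Fix a linear order on $E$.  For $e=uv\in F\subseteq E$, put
\begin{align*}
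 a^F_{e,v}&=H\bigl(W_e\mid W_f:f\in F\cap\delta(v),\ f<e\bigr),\\
 b^F_e&=H\bigl(W_e\mid W_f:f\in F,\ f<e\bigr).
\end{align*}
Define $y_e=\max\{a^E_{e,u},a^E_{e,v}\}$.  The chain rule gives
$\sum_{e\in\delta(v)}a^E_{e,v}=H(W_{\delta(v)})$, which proves
\eqref{eq:y-degree}.

Conditioning reduces entropy, so at each endpoint $v$ of $e\in F$ we have both
$a^F_{e,v}\ge b^F_e$ and $a^F_{e,v}\ge a^E_{e,v}$.  Therefore
\[
 a^F_{e,u}+a^F_{e,v}-b^F_e\ \ge\ \max\{a^F_{e,u},a^F_{e,v}\}\ \ge\ y_e.
\]
Sum over $e\in F$ and apply the chain rule to get \eqref{eq:y-sparse}.
\end{proof}

The same vector $y$ works for all sets $F$ at once.  Privacy now bounds the
right side of \eqref{eq:y-sparse} in terms of the source.  For a random input
$X$, let
\[
 C(S):=\sum_{v\in S}H(X_v)-H(X_S)
\]
be the total correlation of the secrets in $S$.  It vanishes when those
secrets are independent.

\begin{theorem}[Edge-weight bound]\label{thm:weights}
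Fix a scheme on a connected graph $G$ for any domain $D$, and let $X$ be any
random input in $D$, independent of $\sR$.  There are a number $k$ with
$0\le k\le H(\sR)$ and a vector $z\in\Real_{\ge0}^E$ such that
\begin{align}
 z(\delta(v))&\ge k+H(X_v) &&(v\in V),\label{eq:z-degree}\\
 z(E[S])&\le k(|S|-1)+C(S) &&(\varnothing\ne S\subseteq V).
 \label{eq:z-sparse}
\end{align}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:charges} to the shares $W_e=W_e(X,\sR)$.  By privacy,
$W_{\delta(v)}$ is independent of $X$ given $X_v$.  Thus
\[
 k_v:=H(W_{\delta(v)}\mid X_v)=H(W_{\delta(v)}\mid X)\le H(\sR).
\]
By correctness, $W_{\delta(v)}$ determines $X_v$, so \eqref{eq:y-degree} reads
\begin{equation}
 y(\delta(v))\ge k_v+H(X_v).\label{eq:local-degree}
\end{equation}

Fix a nonempty set $S$ and any $s\in S$.  Put $Y=W_{E[S]}$ and
$Y_v=W_{E[S]\cap\delta(v)}$.  For $F=E[S]$, the right side of
\eqref{eq:y-sparse} equals $A+B$, where
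\begin{align*}
 A&=\sum_{v\in S}H(Y_v\mid X_v)-H(Y\mid X_S),\\
 B&=\sum_{v\in S}I(Y_v;X_v)-I(Y;X_S).
\end{align*}
Privacy at $s$ gives $H(Y\mid X_S)\ge H(Y_s\mid X_S)=H(Y_s\mid X_s)$.  Hence
$A\le\sum_{v\in S\setminus\{s\}}k_v$.  Each $Y_v$ is a function of $Y$, so
\[
 B=C(S)+H(X_S\mid Y)-\sum_{v\in S}H(X_v\mid Y_v)\le C(S).
\]
Consequently,
\begin{equation}
 y(E[S])\le C(S)+\sum_{v\in S\setminus\{s\}}k_v
 \qquad\text{for every }s\in S.\label{eq:local-sparse}
\end{equation}

It remains to make the numbers $k_v$ equal.  Let $k=\max_vk_v$, and root a
spanning tree of $G$ at a vertex attaining this maximum.  Obtain $z$ from $y$
by adding $k-k_v$ to the parent edge of each nonroot vertex $v$.  Then
\eqref{eq:local-degree} gives \eqref{eq:z-degree}.  Given $S$, choose $s\in S$
of least depth in the tree.  Every tree edge inside $S$ is the parent edge of
a vertex of $S\setminus\{s\}$.  The weight added inside $S$ is therefore at
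most $\sum_{v\in S\setminus\{s\}}(k-k_v)$, and \eqref{eq:local-sparse} gives
\eqref{eq:z-sparse}.
\end{proof}

\section{The Exact Rate Formula}\label{sec:rate}

We now turn solutions of \eqref{eq:lp-degree}--\eqref{eq:lp-sparse} back into
schemes.

\subsection{Explicit tree schemes}

For a spanning tree $T$ of $G$, define its \emph{gain vector} by
$g_T(v)=\deg_T(v)-1$.  The next construction is the two-path scheme
of~\cite[Proposition~6]{Marszalik2026} with branching allowed.

\begin{proposition}[Tree schemes]\label{prop:trees}
If spanning trees $T_1,\ldots,T_t$, not necessarily edge-disjoint, satisfy
$\sum_i g_{T_i}\ge\ell$ coordinatewise, then $P_\ell$ has a scheme using $t$
independent uniform bits.
\end{proposition}
\begin{proof}
Pad each secret with zeros and split it so that $v$ has $g_{T_i}(v)$ bits
assigned to $T_i$.  Root $T_i$ at a leaf and write a uniform bit $\sR_i$ on the
root's edge.  If the parent edge of $v$ has label $U$, label its $g_{T_i}(v)$
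child edges by $U$ XOR the bits of $v$ assigned to $T_i$.  An edge of $G$
carries its labels from all trees containing it.

Each vertex recovers its bits by XOR.  For a fixed input, the label on its
parent edge in $T_i$ (its only edge, if it is the root) is $\sR_i$ XOR a
constant.  These $t$ labels are independent and uniform, and together with
$x_v$ they determine the rest of the view.  This proves privacy.
\end{proof}

\begin{lemma}[Tree form of the program]\label{lem:tree-form}
With $T$ ranging over the spanning trees of $G$,
\begin{equation}
 \lambda_G(P_\ell)=\min\Bigl\{\sum_T\alpha_T:\ \alpha\ge0,\
 \sum_T\alpha_Tg_T\ge\ell\Bigr\}.\label{eq:tree-form}
\end{equation}
\end{lemma}
\begin{proof}
Given $\alpha$, the pair $k=\sum_T\alpha_T$, $z=\sum_T\alpha_T\mathbf 1_T$
satisfies \eqref{eq:lp-degree}--\eqref{eq:lp-sparse}.  Conversely, let $(k,z)$
be feasible.  If $k=0$, then $z=0$ and $\ell=0$, and we take $\alpha=0$.
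Otherwise we use Edmonds' theorem~\cite{Edmonds1971}: a vector $p\ge0$ with
$p(E[S])\le|S|-1$ for all nonempty $S$ is a convex combination of indicator
vectors of forests.  Apply it to $z/k$ and extend each forest to a spanning
tree.  This gives $z\le\sum_T\alpha_T\mathbf 1_T$ with $\sum_T\alpha_T=k$.
Then $\sum_T\alpha_Tg_T(v)\ge z(\delta(v))-k\ge\ell_v$.
\end{proof}

\subsection{Zero-sum schemes}

For $Z_Q$ a feasible weighting need not split into trees, so we treat it as
one multigraph $M$.  Let $\F$ be a finite field of characteristic two, and
give each edge $f$ of $M$ a \emph{mask vector} $a_f\in\F^k$.  The share on $f$
will be masked by $\langle a_f,\sR\rangle$.  The combinations of shares at $v$
in which the masks cancel form the space
\[
 \Lambda_v:=\Bigl\{\omega\in\F^{\delta_M(v)}:
 \sum_{f\in\delta_M(v)}\omega_fa_f=0\Bigr\}.
\]
A \emph{stress} is a vector $\omega\in\F^{E(M)}$ whose restriction $\omega|_v$
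to $\delta_M(v)$ lies in $\Lambda_v$ for every $v$.  Stresses play the role
that cycles play in~\cite{Marszalik2026}: each one forces a relation among the
values that the vertices decode.  We need all these relations to follow from
the zero-sum constraint, so every nonzero stress must involve every terminal.

\begin{lemma}[Generic masks]\label{lem:generic}
Let $M$ be a loopless multigraph on $V$ in which every nonempty set
$S\not\supseteq Q$ spans at most $k(|S|-1)$ edges, where $k\ge0$ is an integer.
If $|\F|>|Q|$, the mask vectors can be chosen so that $\omega|_q\ne0$ for every
nonzero stress $\omega$ and every $q\in Q$.
\end{lemma}
This is a form of Tay's theorem on body-and-bar
frameworks~\cite{Tay1984,WhiteWhiteley1987}.  A proof is in
Appendix~\ref{app:generic}.

\begin{proposition}[Zero-sum schemes]\label{prop:zero-sum}
Let $k\ge0$ and $L\ge1$ be integers.  Suppose $z\in\Z_{\ge0}^E$ satisfies
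$z(\delta(q))\ge k+L$ for all $q\in Q$ and $z(E[S])\le k(|S|-1)$ for all
nonempty $S\not\supseteq Q$.  For every integer $b$ with $2^b>|Q|$, the domain
$Z_Q^{\,bL}$ has a scheme using $bk$ independent uniform bits.
\end{proposition}
\begin{proof}
Let $\F$ have $2^b$ elements.  Regard an input as vectors $x_v\in\F^L$ with
$\sum_{q\in Q}x_q=0$ and $x_v=0$ outside $Q$.  Let $M$ have $z_e$ parallel
copies of each edge $e$, and choose masks by Lemma~\ref{lem:generic}.

Let $\Sigma$ be the space of stresses, and fix a linear map
$\sigma:\Sigma\to\F^L$ that is injective or surjective, as the dimensions
permit.  For $q\in Q$, restriction embeds $\Sigma$ in $\Lambda_q$, and
$\dim\Lambda_q\ge z(\delta(q))-k\ge L$.  There is thus a surjective linear map
$\sigma_q:\Lambda_q\to\F^L$ with
\begin{equation}
 \sigma_q(\omega|_q)=\sigma(\omega)\qquad(\omega\in\Sigma).\label{eq:extend}
\end{equation}
Indeed, if $\sigma$ is surjective, any extension will do.  If it is injective,
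map a complement of $\Sigma$ in $\Lambda_q$ onto a complement of
$\sigma(\Sigma)$ in $\F^L$.  Put $\sigma_v=0$ for $v\notin Q$.

For an input $x$, consider the following equations in $w\in\F^{E(M)}$:
\begin{equation}
 \langle\omega,w|_v\rangle=\langle\sigma_v(\omega),x_v\rangle
 \qquad(v\in V,\ \omega\in\Lambda_v).\label{eq:system}
\end{equation}
We check that they are consistent.  A linear combination of them is specified
by one vector $\omega_v\in\Lambda_v$ for each $v$.  In characteristic two, its
left side vanishes identically exactly when the two endpoints of every edge
give that edge the same coefficient.  Then $\omega_v=\omega|_v$ for a stress
$\omega$.  By \eqref{eq:extend}, the right side is
$\langle\sigma(\omega),\sum_{q\in Q}x_q\rangle=0$.  So we may fix a solution
$w(x)$.

Draw $\sR$ uniformly from $\F^k$ and set
\[
 W_f=w_f(x)+\langle a_f,\sR\rangle\qquad(f\in E(M)).
\]
Each edge of $G$ carries the shares of its copies.  The image of the map
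$r\mapsto(\langle a_f,r\rangle)_{f\in\delta_M(v)}$ is $\Lambda_v^\perp$.  The
view of $v$ is therefore uniform on $w(x)|_v+\Lambda_v^\perp$, which is the
full solution set of the equations \eqref{eq:system} belonging to $v$.  This
set depends only on $x_v$, which proves privacy.  A terminal $q$ can compute
$\langle\sigma_q(\omega),x_q\rangle$ from its view for every
$\omega\in\Lambda_q$.  Since $\sigma_q$ is surjective, it recovers $x_q$.
\end{proof}

\subsection{Completing the formula}

\begin{theorem}[Exact rate]\label{thm:rate}
Let $G$ be connected, let $D$ be a product domain $P_\ell$ or a zero-sum domain
$Z_Q$, and put $\lambda=\lambda_G(D)$.  Then
\[
 \rate_G(D)=\lambda.
\]
If $\lambda=\infty$, no domain $D^N$ has a scheme.  Otherwise:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item every scheme for $D^N$ has $\log_2|R|\ge H(\sR)\ge N\lambda$;
\item $\rho_G(D^N)=N\lambda$ for all multiples $N$ of some $N_0\ge1$;
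\item if $D=P_\ell$, then $\rho_G(D^N)\le\lceil(N+1)\lambda\rceil$ for every
$N\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given a scheme for $D^N$, apply Theorem~\ref{thm:weights} with a uniform input.
Then $H(X_v)=N\ell_v$, and $C(S)=0$ for free $S$.  So $(k/N,z/N)$ satisfies
\eqref{eq:lp-degree}--\eqref{eq:lp-sparse}, and $N\lambda\le k\le H(\sR)$.
This proves (i) and the assertion about $\lambda=\infty$.

For (ii) with $D=P_\ell$, note that $D^N=P_{N\ell}$.  Clear the denominators of
an optimal $\alpha$ in \eqref{eq:tree-form} and apply
Proposition~\ref{prop:trees}.  For $D=Z_Q$, multiply a rational optimal pair
$(k,z)$ by a common denominator $L$ and apply
Proposition~\ref{prop:zero-sum}.  Repeating either scheme covers all multiples.
Hence $\rate_G(D)=\lambda$.

For (iii) we use the following case of a theorem of Kir\'aly, Lau and
Singh~\cite{Kiraly2012}.  Let $p$ lie in the base polytope of a matroid, and
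let sets $A_j$ cover each element at most twice.  If $p(A_j)\ge f_j$ for
integers $f_j$, then some base has at least $f_j-1$ elements in each $A_j$.

The case $\lambda=0$ is trivial, since then $\ell=0$.  Otherwise put
$t=\lceil(N+1)\lambda\rceil$ and take the direct sum of $t$ copies of the
graphic matroid of $G$.  Its bases are the $t$-tuples of spanning trees.  Let
$p$ equal $\lambda^{-1}\sum_T\alpha_T\mathbf 1_T$ on each copy, with $\alpha$
optimal.  For each $v$ with $\ell_v\ge1$, let $A_v$ consist of all copies of
edges at $v$.  Then
\[
 p(A_v)\ge t(1+\ell_v/\lambda)\ge t+N\ell_v+1.
\]
We obtain $t$ trees whose degrees at each such $v$ sum to at least
$t+N\ell_v$.  Their gain vectors sum to at least $N\ell$, and
Proposition~\ref{prop:trees} applies.
\end{proof}

The constraints \eqref{eq:lp-sparse} say that $z$ lies in $k$ times the forest
polytope of $G$ or, for $Z_Q$, that the same holds on each $G-q$.  These
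polytopes are down-closures of products of spanning-tree polytopes, which have
linear formulations of polynomial size~\cite{Martin1991}.  The rate is thus
computable in polynomial time from $G$ and $\ell$ or $Q$.

\section{Long Secrets and the One-Bit Criteria}\label{sec:consequences}

\subsection{Independent secrets}

On complete graphs no asymptotics are needed.

\begin{corollary}[Complete graphs]\label{cor:complete}
Let $n\ge3$ and $s=\sum_v\ell_v$.  Every connected graph on $n$ vertices has
$\rate_G(P_\ell)\ge s/(n-2)$, with equality for $K_n$.  The least number of
independent uniform bits that suffices for $P_\ell$ on $K_n$ is exactly
$\lceil s/(n-2)\rceil$.
\end{corollary}
\begin{proof}
Summing \eqref{eq:lp-degree} and using \eqref{eq:lp-sparse} for $S=V$ gives
$nk+s\le2z(E)\le2k(n-1)$.  The lower bounds now follow from
Theorem~\ref{thm:rate}(i).  For the upper bound, list each vertex $v$ exactly
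$\ell_v$ times.  Cut the list into blocks of length $n-2$, padding the last one
arbitrarily.  Each block is the Pr\"ufer sequence of a spanning tree $T$ of
$K_n$, and $v$ occurs in it $g_T(v)$ times.  Apply
Proposition~\ref{prop:trees}.  Replacing $\ell$ by $N\ell$ gives the rate.
\end{proof}

With one bit per vertex, the rate on $K_n$ is $n/(n-2)$.  So neither the three
bits needed on $K_3$~\cite{Anilkumar2023} nor the two bits needed on
$K_4$~\cite{Marszalik2026} can be reduced by sharing many vectors together or
by measuring entropy.

On $K_n$ it is enough to count all secret bits equally.  On other graphs even
bounds with polynomially bounded integer weights are not tight.

\begin{proposition}[Exponential coefficients]\label{prop:exponential}
For each $p\ge1$ there are a connected graph $G$ on $5p+1$ vertices and a length
vector $\ell^*$ of finite rate with the following property.  If
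$w\in\Real_{\ge0}^V$ satisfies $w\cdot\ell\le\rate_G(P_\ell)$ for all $\ell$,
with equality at $\ell^*$, then two positive entries of $w$ have ratio $2^p$.
\end{proposition}
The example is constructed in Appendix~\ref{app:exponential}.

\subsection{Even parity}

A \emph{fractional tour} of $G$ is a vector $z\in\Real_{\ge0}^E$ with
$z(\delta(v))=2$ for all $v$ and $z(E[S])\le|S|-1$ for all nonempty
$S\subsetneq V$.  These are the constraints of the subtour relaxation of the
traveling salesman problem~\cite{Dantzig1954,HeldKarp1970}.  Their integer
solutions are the Hamiltonian cycles.

\begin{theorem}[Tour criterion]\label{thm:tour}
Let $G$ be connected with $n\ge3$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\rate_G(Z_V)\ge1$, with equality if and only if $G$ has a fractional
tour.
\item $\rho_G(Z_V)=1$ if and only if $G$ has a Hamiltonian cycle.
\end{enumerate}
\end{theorem}
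\begin{proof}
Let $(k,z)$ be feasible for $Z_V$.  Each edge lies inside $n-2$ of the $n$ sets
$V\setminus\{v\}$.  Summing \eqref{eq:lp-sparse} over these sets gives
$z(E)\le nk$.  Summing \eqref{eq:lp-degree} gives $2z(E)\ge n(k+1)$.  Hence
$k\ge1$.  If $k=1$, every inequality \eqref{eq:lp-degree} is tight, so $z$ is a
fractional tour.  Conversely, a fractional tour is feasible with $k=1$.  Now
Theorem~\ref{thm:rate} gives (i), and also $\rho_G(Z_V)\ge1$.

Part (ii) is a consequence of~\cite[Theorem~3]{Marszalik2026}.  On $Z_V$ every
vertex takes both values, and the total parity is the only nontrivial constant
parity.  For such a domain, that theorem says that one bit suffices if and only
if some subgraph $J$ has a sign $0$ or $1$ at each end of each edge so that
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item both signs occur at every vertex of $G$, and
\item for each simple cycle of $J$, the set of vertices at which its two edges
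have different signs is $\varnothing$ or $V$.
\end{enumerate}
A Hamiltonian cycle with different signs at every vertex satisfies both
conditions.  Conversely, given $J$, choose a vertex $v$ that is not a cut vertex
of its component.  By (a), two edges have different signs at $v$.  Their other
ends are joined in $J-v$, so the two edges lie on a simple cycle.  By (b), this
cycle visits every vertex.
\end{proof}

The proof of (ii) also shows that the $n$-row table
$\{0\}\cup\{e_1\xor e_v:v\ne1\}$ has a one-bit scheme exactly when $G$ is
Hamiltonian, since it has the same constant parities as $Z_V$.  The certificates
of~\cite{Marszalik2026} can be checked on a cycle basis.  So deciding
$\rho_G(D)\le1$ for a given graph and binary table is NP-complete.

The Petersen graph separates the two parts of Theorem~\ref{thm:tour}.  It is not
Hamiltonian, so $\rho_G(Z_V)\ge\log_23$.  It is cubic and $3$-edge-connected,
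so the constant weight $z_e=2$ has $z(\delta(v))=6$ and $z(E[S])\le3|S|-3$ for
nonempty $S\subsetneq V$.  Proposition~\ref{prop:zero-sum} with $k=L=3$ and
$b=4$, together with Theorem~\ref{thm:rate}(i), gives
\[
 \rho_G(Z_V^{12})=12.
\]
No affine domain on $K_4$ behaves in this way.

\begin{proposition}[The $K_4$ criterion for long secrets]\label{prop:k4}
If $D\subseteq\F_2^4$ is an affine subspace, then $\rate_{K_4}(D)\le1$ if and
only if $\rho_{K_4}(D)\le1$.
\end{proposition}
The proof is in Appendix~\ref{app:k4}.

\section{Conclusion}

For independent secrets, the path masking of~\cite{Marszalik2026} attains the
optimal rate on every connected graph once paths are allowed to branch.  For
zero-sum secrets the rate is given by the same linear program without the
constraints for sets containing all terminals, and joint encoding can reach
rate one where no one-bit certificate exists.

We have not determined the rate for other correlations.
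Theorem~\ref{thm:weights} still applies, but with uniform inputs it can be
loose.  On $K_4$ with the single relation $x_2\xor x_3\xor x_4=0$, unit weights
on a four-cycle satisfy its inequalities with $k=1$, whereas
Appendix~\ref{app:k4} shows that the rate is at least $7/6$.  The exact rate of
this domain is a natural next case.

\appendices

\section{Proof of the Generic Mask Lemma}\label{app:generic}

The specialization to forests below is that of White and
Whiteley~\cite{WhiteWhiteley1987}.  Meeting several rank conditions through a
product of minors is standard in network coding and is also used
in~\cite{Wu2023}.

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
If $k=0$, no graph $M-q$ has an edge, and the claim is immediate.  Let $k\ge1$,
and treat the coordinates of the vectors $a_f$ as indeterminates.  Form a matrix
with one row per edge and a block of $k$ columns per vertex.  The row of $f$ has
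$a_f$ in the blocks of its two endpoints and zeros elsewhere.  A stress is a
linear dependence among the rows.  It therefore suffices to make the rows of
$M-q$ independent for every $q\in Q$.

By Nash-Williams' theorem~\cite{NashWilliams1964}, a multigraph in which every
nonempty vertex set $S$ spans at most $k(|S|-1)$ edges can be partitioned into
$k$ forests.  Apply this to $M-q$, and let $a_f$ be the $i$th unit vector on the
$i$th forest.  Consider a dependence among the rows of $M-q$.  Its support in
any one forest has no vertex of degree one, and so is empty.  Thus these rows
are independent for this choice of masks.  Some square minor $\Delta_q$ using
all of them is therefore a nonzero polynomial; take $\Delta_q=1$ if $M-q$ has
no edges.

Each indeterminate occurs in one row only, so it has degree at most one in
$\Delta_q$.  The nonzero polynomial $\prod_{q\in Q}\Delta_q$ has degree at most
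$|Q|<|\F|$ in each indeterminate.  It is therefore nonzero at some point over
$\F$, and that point supplies the masks.
\end{proof}

\section{A Graph with Exponential Coefficients}\label{app:exponential}

\begin{proof}[Proof of Proposition~\ref{prop:exponential}]
For $1\le i\le p$, let block $i$ consist of a triangle $a_ib_ib_i'$ and a path
$b_i-c_i-d_i-c_i'-b_i'$.  Form $G$ by identifying $c_i$ with $a_{i+1}$ for
$i<p$.  A spanning tree of $G$ is a choice of one spanning tree in each block.
Define vertex weights
\begin{gather*}
 u(a_i)=u(b_i)=u(b_i')=2^{i-1},\\
 u(c_i)=u(c_i')=2^i,\qquad u(d_i)=0.
\end{gather*}
Give each edge the sum of the weights of its ends.  Then $u\cdot g_T$ is the
total edge weight of $T$ minus a constant.

In block $i$, the edges $b_ic_i$ and $b_i'c_i'$ have weight $3\cdot2^{i-1}$.
The other five edges, which we call light, have weight $2^i$.  Contracting the
two heavier edges leaves $K_4$ minus an edge, formed by the light edges.  A tree
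maximizes $u\cdot g_T$ exactly when, in each block, it consists of both heavier
edges and a spanning tree of this contraction.  Let $\mathcal T$ be the set of
these trees and $h>0$ the maximum.

Put $\ell^*_{d_i}=0$, and $\ell^*_v=\sum_{T\in\mathcal T}g_T(v)$ at all other
vertices.  The indicator of $\mathcal T$ is feasible in \eqref{eq:tree-form}.
Every feasible $\alpha$ satisfies
$h\sum_T\alpha_T\ge u\cdot\ell^*=h|\mathcal T|$.  So the rate at $\ell^*$ is
$|\mathcal T|$.

Let $w$ be as in the statement.  Taking $\ell=g_T$ shows that $w\cdot g_T\le1$
for every spanning tree $T$.  Hence
\[
 |\mathcal T|=w\cdot\ell^*\le\sum_{T\in\mathcal T}w\cdot g_T\le|\mathcal T|,
\]
and equality holds throughout.  Some $T\in\mathcal T$ has $g_T(d_i)=1$, so
$w(d_i)=0$.  Also $w\cdot g_T=1$ for all $T\in\mathcal T$.

Any two light edges of a block lie on a common cycle of its contraction.  So two
trees in $\mathcal T$ differ only by exchanging these edges.  All five light
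edges therefore have the same sum of $w$ over their ends.  The triangle gives
$w(a_i)=w(b_i)=w(b_i')$, and the edges at $d_i$ give
$w(c_i)=w(c_i')=2w(a_i)$.  Thus $w$ is a multiple of $u$.  It is nonzero, and
$w(c_p)/w(a_1)=2^p$.
\end{proof}

\section{Affine Domains on \texorpdfstring{$K_4$}{K4}}\label{app:k4}

The last case below changes the input distribution partway through the
argument, following the distribution-switching method of Data
et al.~\cite{Data2016}.

\begin{proof}[Proof of Proposition~\ref{prop:k4}]
One direction follows from $\rate_{K_4}(D)\le\rho_{K_4}(D)$.  For the other,
suppose $\rho_{K_4}(D)>1$.  By~\cite[Theorem~4]{Marszalik2026}, one bit suffices
on $K_4$ exactly when the parity of some two or all four coordinates is
constant.  So no such parity is constant on $D$.  At most one parity of an odd
number of coordinates is then constant, since the sum of two would be even.
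After negating and permuting coordinates, $D$ is $\F_2^4$, or $\{x:x_1=0\}$, or
$\{x:x_2\xor x_3\xor x_4=0\}$.  By Corollary~\ref{cor:complete}, the first two
have rates $2$ and $3/2$.

Consider a scheme for $D^N$ in the third case.  The distribution of an edge
share depends only on the secret of either one of its endpoints.  Any two
vertices take all pairs of secret values, so this distribution is the same for
every input.  In particular, $H(W_e)$ does not depend on the input distribution.

First let $X$ be uniform.  The view of vertex $1$ is independent of
$(X_2,X_3,X_4)$, which has entropy $2N$.  Adding the other three shares to that
view determines all secrets.  Hence
\[
 H(W_{23})+H(W_{24})+H(W_{34})\ge2N.
\]
Relabel vertices $2,3,4$ so that $H(W_{23})+H(W_{24})\ge4N/3$.

Now let $X_1$ be uniform and $X_2=X_3=X_4=0$.  Each of the views of $2,3,4$ is
independent of $X$, and so has entropy at most $H(\sR)$.  The view of $2$
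together with $W_{13},W_{14}$ determines $X_1$.  Therefore
\begin{align*}
 N&\le H(W_{13},W_{14}\mid W_{12},W_{23},W_{24})\\
  &\le H(W_{13}\mid W_{23})+H(W_{14}\mid W_{24})\\
  &\le 2H(\sR)-H(W_{23})-H(W_{24}).
\end{align*}
Thus $H(\sR)\ge7N/6$, and the rate exceeds one.
\end{proof}

\end{document}
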